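# A SIMPLE PROOF OF THE DESAI–RAO EIGENVALUE BOUND FOR REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Desai and Rao bounded the second largest eigenvalue of a finite, irreducible, *reversible* Markov chain in terms of its smallest non-zero off-diagonal transition probability, the *Laplacian* of its underlying graph, and the *skewness* of its equilibrium vector. This paper gives a short, self-contained proof with the same hypotheses and the same constant. The bound is read off from the signs of the terms of a single sum. The proof needs no constrained optimization, no comparison of variances, and no orthogonality property of the eigenvectors of the chain. It is compared with the original proof and with the standard Dirichlet form argument, and a consequence for Simulated Annealing at a fixed temperature is recorded.

## 1. INTRODUCTION

Let $P=[p_{ij}]$ be the *transition matrix* of an irreducible, reversible Markov chain on $\Omega=\{1,\ldots,N\}$, $N\ge 2$, with *equilibrium vector* $\pi$. An eigenvalue of $P$ just below 1 slows the approach to equilibrium. The main theorem of Desai and Rao [1, Theorem 3.1] limits this effect: every eigenvalue $\lambda<1$ satisfies

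$$\lambda\le 1-\alpha\,\mu_2(Q)/s_\pi . \tag{1.1}$$

Here $\alpha$ is the least positive off-diagonal entry of $P$, $\mu_2(Q)$ is the second smallest Laplacian eigenvalue of the underlying graph, and $s_\pi=\pi_{\max}/\pi_{\min}$.

The difficulty in (1.1) is a mismatch between two constraints. The number $\mu_2(Q)$ controls vectors with $\sum_i x_i=0$, whereas an eigenvector of $P$ for $\lambda$ satisfies $\sum_i\pi_ix_i=0$. Desai and Rao overcome this with a constrained minimization, a rescaling by $\sqrt{\pi_i}$, a factorization $Q=B^TB$, two exchanges of the order of a matrix product, and the min-max principle. The simplest earlier proof known to us is the comparison argument associated with Holley and Stroock [2] and with Diaconis and Saloff-Coste [3]; see also [4, Chapter 13]. It shifts the vector from one constraint to the other, changes the weights in its variance, and shifts it back.

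In the proof given here the mismatch never arises. We use a matrix inequality $L^2\succeq mL$, which holds on *all* vectors, so an eigenvector of $P$ can be substituted as it stands. The matrix $L=\mathrm{diag}(\pi)(I-P)$ multiplies the $i$th coordinate of that eigenvector by $(1-\lambda)\pi_i$. One of these multipliers must then be at least $m$, and this gives (1.1).

The device itself is classical. Collatz's inclusion theorem [5] says that, for a real symmetric matrix $A$ and a real vector $x$ without zero entries, some eigenvalue of $A$ lies between the least and the greatest of the quotients $(Ax)_i/x_i$. Our last step is a version of that theorem. Locating eigenvalues by the sign of a quadratic polynomial in the matrix is the method of Temple and Kato [6]. For Markov generators, the inequality $L^2\succeq mL$ is known as the *integrated Bochner criterion*, and it has recently been used to simplify other spectral gap proofs [7,8]. Our contribution is only the observation that this device, applied to $\mathrm{diag}(\pi)(I-P)$ in the ordinary Euclidean inner product, proves (1.1) directly. No result of [1]–[8] is assumed in the proof.

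## 2. PRELIMINARIES AND DEFINITIONS

Throughout, $P$ is an irreducible $N\times N$ stochastic matrix with $N\ge2$. Its equilibrium vector $\pi$ has positive entries, the extreme ones being $\pi_{\min}$ and $\pi_{\max}$. We write $\mathbf 1$ for the all-ones column vector.

**Definition 2.1 :** The chain is *reversible* if $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$. Its *skewness* is $s_\pi=\pi_{\max}/\pi_{\min}$.

**Definition 2.2 :** The *underlying graph* of a reversible chain has vertex set $\Omega$ and edge set $E=\{\{i,j\}: i\ne j,\ p_{ij}>0\}$. Its *Laplacian matrix* $Q$ has off-diagonal entries $-1$ on edges and $0$ elsewhere, and its rows sum to zero. The eigenvalues of $Q$ are denoted by $\mu_1(Q)\le\cdots\le\mu_N(Q)$.

Every real symmetric matrix $A=[a_{ij}]$ with zero row sums satisfies

$$u^TAu=\sum_{i<j}(-a_{ij})(u_i-u_j)^2 , \tag{2.1}$$

since on the right $u_iu_j$ has coefficient $2a_{ij}$ and $u_i^2$ has coefficient $-\sum_{j\ne i}a_{ij}=a_{ii}$. In particular, $Q$ is positive semi-definite, and $\mathbf 1$ is an eigenvector for $\mu_1(Q)=0$. Expansion in an orthogonal eigenbasis containing $\mathbf 1$ gives the usual inequality

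$$u^TQu\ge\mu_2(Q)\,u^Tu\qquad\text{whenever }\mathbf 1^Tu=0. \tag{2.2}$$

The only theorem of linear algebra used, here or in Section 3, is that a real symmetric matrix has an orthogonal eigenbasis.

## 3. THE PROOF OF THE EIGENVALUE BOUND

**Theorem 3.1 (Desai and Rao [1]) :** Let $P$ be the transition matrix of an irreducible, reversible Markov chain on $N\ge 2$ states, and let $\alpha$ be its least positive off-diagonal entry. Then every eigenvalue $\lambda<1$ of $P$ satisfies

$$\lambda\le 1-\alpha\,\mu_2(Q)/s_\pi . \tag{3.1}$$

**Proof :** Put $L=\mathrm{diag}(\pi)(I-P)$ and $m=\alpha\,\pi_{\min}\,\mu_2(Q)\ge0$. The matrix $L$ is symmetric by reversibility, and $L\mathbf 1=0$. A unit eigenvector $u$ of $L$ with eigenvalue $\theta\ne0$ is therefore orthogonal to $\mathbf 1$, and (2.1) and (2.2) give

$$\theta=\sum_{\{i,j\}\in E}\pi_ip_{ij}(u_i-u_j)^2\ \ge\ \alpha\,\pi_{\min}\,u^TQu\ \ge\ m . \tag{3.2}$$

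So $\theta^2-m\theta\ge0$ for every eigenvalue $\theta$ of $L$; that is, $L^2-mL$ is positive semi-definite.

Now let $Px=\lambda x$ with $x$ real and non-zero. Then $(Lx)_i=t_ix_i$, where $t_i=(1-\lambda)\pi_i>0$. Hence

$$0\ \le\ \|Lx\|^2-m\,x^TLx\ =\ \sum_i t_i\,(t_i-m)\,x_i^2 . \tag{3.3}$$

This forces $t_i\ge m$ for some $i$. Thus $(1-\lambda)\pi_{\max}\ge m$, which is (3.1). □

## 4. AN APPLICATION AND A COMPARISON OF PROOFS

The product $\alpha\pi_{\min}$ enters (3.2) only as a lower bound for $\beta=\min\{\pi_ip_{ij}:\{i,j\}\in E\}$. With $m=\beta\mu_2(Q)$, the same proof gives

$$1-\lambda\ge\beta\,\mu_2(Q)/\pi_{\max}. \tag{4.1}$$

We claim no novelty for (4.1) or for the following consequence, since both earlier proofs also yield them if $\beta$ is retained.

**Example 4.1 :** Consider Simulated Annealing at a fixed temperature $T>0$, with cost function $C$, on a connected $\rho$-regular graph with Laplacian $Q$. The lazy chain $\hat P$ studied in [1, Section 4] has $\pi_i$ proportional to $e^{-C(i)/T}$, and $\hat p_{ij}=\min(1,\pi_j/\pi_i)/(2\rho)$ on edges. Thus $\pi_i\hat p_{ij}=\min(\pi_i,\pi_j)/(2\rho)$ on edges, and $\beta=\pi_{\min}/(2\rho)$. The eigenvalues of $\hat P$ lie in $[0,1]$, and 1 is simple. By (4.1), the *time constant* $\tau=-1/\log\lambda_2(\hat P)$, read as 0 if $\lambda_2(\hat P)=0$, satisfies

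$$\tau\le\frac1{1-\lambda_2(\hat P)}\le\frac{2\rho}{\mu_2(Q)}\,s_\pi . \tag{4.2}$$

For a fixed problem, $\tau$ therefore grows at most linearly in the skewness as $T\to0$.

We now compare Section 3 with the earlier proofs. All three use the identity (2.1) and the estimate $\pi_ip_{ij}\ge\alpha\pi_{\min}$ on edges. They differ in how they pass from there to an eigenvalue of $P$.

**The original proof :** In [1] this passage takes the optimization problem leading to (3.7), together with Lemmas 2.9 and 2.10 and Theorem 2.11 of that paper. The last of these is a case of Ostrowski's theorem on the eigenvalues of congruent matrices [9]. The sign argument in our (3.3) takes the place of all of them.

**The comparison argument :** This is usually stated through the variational formula for the spectral gap. Specialized to (3.1) and reduced to its essentials, it has four steps. Let $Px=\lambda x$, and let $\bar x$ be the arithmetic mean of the $x_i$.

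1. Show that $\sum_i\pi_ix_i=0$.
2. Shift $x$ by $\bar x$, which leaves $x^TLx$ unchanged, to obtain $(1-\lambda)\sum_i\pi_ix_i^2\ge m\sum_i(x_i-\bar x)^2$.
3. Change the weights: $\pi_{\max}\sum_i(x_i-\bar x)^2\ge\sum_i\pi_i(x_i-\bar x)^2$.
4. Undo the shift, using step 1: $\sum_i\pi_i(x_i-\bar x)^2\ge\sum_i\pi_ix_i^2$.

This argument is already short, and our gain over it is in structure rather than in the number of lines. Steps 1 and 4 and the shift in step 2 serve only to reconcile the two means, and all three disappear. In their place stands the remark that $\theta^2\ge m\theta$ when $\theta=0$ or $\theta\ge m$. That remark passes to $L$ by the same diagonalization theorem that the comparison argument needs for (2.2). The only facts used about the real vector $x$ are $x\neq0$ and $Px=\lambda x$.

## 5. CONCLUSIONS

The Desai–Rao bound for finite, irreducible, reversible chains follows at full strength from two observations about $L=\mathrm{diag}(\pi)(I-P)$. Its non-zero eigenvalues are at least $m=\alpha\pi_{\min}\mu_2(Q)$, and it acts on an eigenvector of $P$ by the coordinate multipliers $(1-\lambda)\pi_i$. Evaluating the quadratic form of $L^2-mL$ at that eigenvector joins the two, with no recentering, factorization, or variational principle for the chain.
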